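\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bk}{\mathbf{k}}
\DeclareMathOperator{\av}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\title{A complete class of private winsorized means\\ under tail bounds, up to constant factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, which accuracy guarantees one differentially private mean estimator can satisfy simultaneously. Each guarantee refers to a tail bound on the Euclidean norm, a failure probability $\delta$, and a level of adversarial contamination. The attainable collections of guarantees are indexed by a single sequence obeying a Kraft inequality, and each is attained by an explicit private winsorized mean. Consequently, for every $\varepsilon$-differentially private estimator with $\varepsilon\le1$, one winsorized mean with the same $\varepsilon$ and sample size matches its worst-case error under every tail bound, up to a constant factor and an additive resolution term. This holds at once for all contamination levels below a constant and all $\delta\le1/20$ that are not exponentially small in $\varepsilon n$. In dimension $d$ it requires $n\gtrsim d/\varepsilon$ times a logarithm of $d$ and of the ratio of the input range to the resolution. The analogue holds for $\rho$-zero-concentrated privacy with $\rho\le1$, whenever $\log(1/\delta)$ is at most $1/\rho$ or at most the number of corrupted points. We deduce which tuning parameters can be removed from the aggregator in subsample-and-aggregate, and which cannot.
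\end{abstract}

\section{Introduction}
Subsample-and-aggregate makes an arbitrary statistic private by computing it on disjoint blocks of the data and passing the results to a private mean estimator, the aggregator \citep{Nissim2007,Smith2011}. Since the statistic is arbitrary, the aggregator knows little about its input. The block estimates have an unknown scale and unknown tails, and an unknown number of them may be corrupted.

\citet{Ramsay2025} designed the private modified winsorized mean for this role. They asked for an aggregator that satisfies a strong notion of privacy, needs few blocks, depends weakly on tuning parameters, needs no knowledge of the population, and can be computed. Their estimator takes as inputs a contamination level, a confidence level, bounds on the data and a grid. It is natural to ask whether these inputs are needed, and whether a different kind of estimator could do better. Minimax optimality does not settle this. It concerns one model at one confidence level and one contamination level, whereas an aggregator must serve many at once.

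Here we describe all the combinations of such guarantees that can be had together. The description uses one sequence $(k_j)_{j\in\mathbb Z}$, which we call a \emph{schedule}. Informally, $k_j$ is the number of records needed to move the estimate by about $2^j$. If $k_j$ is small, a few corrupted records, or unlucky privacy noise, cause an error of size $2^j$. If $k_j$ is large, the estimator misses contributions of size $2^j$ that come from rare but genuine observations. Under $\varepsilon$-differential privacy in dimension $d$, the $k_j$ are tied together by
\[
\sum_j e^{-\varepsilon k_j}\le e^{-d}.
\]
We show that every private estimator has a schedule and pays both of these errors. We also show that, for every schedule, a winsorized mean pays only these errors, the sampling error, and a small resolution term. Winsorized means therefore form a complete class up to constants.

\subsection{Related work}
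Minimax rates for private mean estimation are known for fixed moment classes \citep{Barber2014,Kamath2020}. Many estimators reduce the prior knowledge required by clipping or trimming at a data-dependent level \citep{Smith2011,Karwa2018,Bun2019,Durfee2023,Ramsay2025}; recent examples include \citet{Chen2026}, \citet{Ramsay2026} and \citet{Joseph2026}.

The closest work concerns instance optimality. \citet{Huang2021}, \citet{Dong2023} and \citet{Dick2023} compare one estimator with a benchmark defined by nearby or less dispersed datasets, and match it up to factors that grow with the range or the dimension. Doubly logarithmic dependence on a range appears in \citet{Karwa2018}, and \citet{Dong2023} show that it is unavoidable for the empirical mean under pure privacy. \citet{McMillan2022} obtain local minimax rates in one-parameter exponential families, and \citet{Cai2025} determine the cost of private adaptation to smoothness in density estimation. Without privacy, \citet{Devroye2016} show that no estimator is subgaussian at all confidence levels when the variance is unknown. These results concern particular targets. To our knowledge, the set of all attainable targets has not been described before.

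Our proofs use several known ideas. Trimming at extreme quantiles is analyzed by \citet{Lugosi2021}. Our lower bound uses packing \citep{Hardt2010,Bun2016}. Our scale search modifies the sparse vector technique \citep{Dwork2014}, which \citet{Durfee2023} applied to clipping levels. Our acceptance rule is modeled on smooth and inverse sensitivity \citep{Nissim2007,Asi2020}, and on the conversion of robust estimators into private ones \citep{Hopkins2023,Asi2023}. Kraft inequalities are a classical tool in model selection \citep{Barron1991}.

\subsection{Contributions}
Under the conditions of Section~\ref{sec:main}, we obtain the following. (i) For each schedule we construct a private winsorized mean and bound its error at all tail bounds, confidence levels and contamination levels at once (Theorem~\ref{thm:upper}). (ii) We prove a corresponding lower bound for every private estimator (Theorem~\ref{thm:lower}), which gives the complete class theorem (Corollary~\ref{cor:complete}). (iii) We show that the confidence and contamination levels need not be supplied when the tail model is known, and quantify what is lost when its scale is unknown (Section~\ref{sec:tuning}). (iv) We derive a bound for subsample-and-aggregate that requires no robustness of the statistic when few blocks are corrupted (Section~\ref{sec:ssa}). (v) We show that the Gaussian quantile algorithm of \citet{Ramsay2025} lacks its stated zero-concentrated privacy guarantee (Appendix~\ref{app:error}), which is why we use a different scale search.

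\section{Preliminary material}
\subsection{Problem statement}
We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $\wedge,\vee$ for minimum and maximum. The supremum of an empty set of nonnegative numbers is $0$. Norms are Euclidean.

\begin{condition}\label{cond:sample}
The points $X_1,\dots,X_n\in\re^d$ are independent, with common law $F$ and mean $\mu$. We observe $X'=(X_1',\dots,X_n')$, which an adversary produces by inspecting the sample and replacing at most $\eta n$ points.
\end{condition}

Fix input bounds $\ell<u$. A \emph{tail bound} is a nonincreasing integrable function $q\colon(0,1]\to[0,\infty)$. Let $U$ be uniform on $(0,1)$. The class $\cP(q)$ consists of the laws of all $X$ such that $\|X-c\|$ is stochastically dominated by $q(U)$ for some $c\in[\ell,u]^d$. Models defined by a moment bound, a subgaussian bound or a support bound on $\|X-c\|$ are unions of such classes.

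The \emph{risk} $\cR(M;q,\delta,\eta)$ of an estimator $M$ is the infimum of all $t$ such that
\[
\Pr(\|M(X')-\mu\|>t)\le\delta
\]
for every $F\in\cP(q)$ and every adversary allowed by Condition~\ref{cond:sample}. We study the whole function $\cR(M;\cdot,\cdot,\cdot)$. Put $L=\log(1/\delta)$ and, for $k\in[0,\infty]$,
\[
B_q(k)=\int_0^{(k/n)\wedge1}q(v)\,dv,\qquad
N_q(\delta)=B_q(L)+\Big(\frac Ln\int_{L/n}^1q(v)^2\,dv\Big)^{1/2}.
\]
The concave function $B_q(k)$ bounds the contribution to the mean from the most extreme fraction $k/n$ of the population. The quantity $N_q(\delta)$ is the sampling error.

\subsection{Differential privacy}
The distance between two datasets of size $n$ is the number of records in which they differ. They are adjacent if this distance is at most one. The sensitivity of a statistic is its largest change between adjacent datasets.

\begin{definition}
An algorithm is $\varepsilon$-differentially private ($\varepsilon$-PDP) if its output laws $P,P'$ on adjacent datasets satisfy $P\le e^{\varepsilon}P'$. It is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if their R\'enyi divergences satisfy $D_\alpha(P\|P')\le\alpha\rho$ for all $\alpha>1$.
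\end{definition}

To treat both notions together, fix $p\in\{1,2\}$. We call an algorithm \emph{$\gamma$-private} if it is $\gamma$-PDP when $p=1$, or $\gamma^2$-zCDP when $p=2$. Throughout, $0<\gamma\le1$. The following facts are standard \citep{Dwork2014,Hardt2010,Bun2016}.

\begin{proposition}\label{prop:dp}
\leavevmode
\begin{enumerate}
\item[(a)] Post-processing preserves privacy, and a $\gamma$-PDP algorithm is $\gamma$-private for either $p$. An adaptive composition of $\gamma_i$-private algorithms is $(\sum_i\gamma_i^p)^{1/p}$-private.
\item[(b)] Let $Z\in\re^d$ have density proportional to $e^{-\|z\|}$ if $p=1$, and be standard Gaussian if $p=2$. Then $\E\|Z\|\le d^{1/p}$. Adding $\Delta Z/\gamma$ to a statistic of sensitivity $\Delta$ is $\gamma$-private.
\item[(c)] Given $J$ candidates whose losses have sensitivity one, the exponential mechanism is $\gamma$-PDP. With probability at least $19/20$, its loss is within $2\log(20J)/\gamma$ of the smallest.
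\item[(d)] If a $\gamma$-private algorithm gives an event probability at least $1/2$ on one dataset, it gives it probability at least $\frac14\exp(-2(\gamma k)^p)$ on any dataset within distance $k$.
\end{enumerate}
\end{proposition}

For $p=2$, part (d) follows from the group privacy bound $D_2(P\|P')\le2k^2\gamma^2$ and the inequality $P(E)^2\le P'(E)e^{D_2(P\|P')}$.

\subsection{Improving tails by rejection}
The next lemma turns a constant success probability into a bound at every confidence level. It is related to private selection by repetition \citep{Liu2019,Papernot2022}, and is proved in Appendix~\ref{app:sub}.

\begin{lemma}\label{lem:reject}
Let $A$ be $a$-private, where $a\le1$. Let $s_x(\theta)\ge0$ have sensitivity one in $x$, and suppose that $\Pr(s_x(A(x))=0)\ge1/2$ for every dataset $x$. Draw $\theta$ from $A(x)$ repeatedly, accept each draw with probability $\exp(-(as_x(\theta))^p)$, and release only the first accepted draw. This algorithm is $Ca$-private for a universal constant $C$. Its output satisfies $\Pr(s_x(\theta)\ge k)\le2\exp(-(ak)^p)$ for all $k\ge0$.
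\end{lemma}

\section{A complete class of private mean estimators}\label{sec:main}

\begin{definition}
A \emph{schedule} is a sequence $\bk=(k_j)_{j\in\mathbb Z}$ in $(0,\infty]$ such that
\begin{equation}\label{eq:kraft}
\sum_j\exp(-(\gamma k_j)^p)\le e^{-d}.
\end{equation}
Its \emph{gross error} at level $m\ge0$ and its \emph{hidden mass} under $q$ are
\[
\Gamma_\bk(m)=\sup\{2^j:k_j\le m\},\qquad H_\bk(q)=\sup\{2^j:B_q(k_j)>2^j\}.
\]
\end{definition}

Note that \eqref{eq:kraft} forces $k_j\ge d^{1/p}/\gamma$. Our estimator takes a schedule, the bounds $\ell,u$, and a resolution $\beta>0$. It uses a small universal constant $c_0$ and a large universal constant $\Lambda$, chosen in that order in Appendix~\ref{app:upper}.

Put $\gamma_0=c_0\gamma$, $C_1=46+32/c_0$ and $y_j=\Lambda^22^j$. Let $\kappa_j$ be the least power of two that is at least $\Lambda k_j$, with $\kappa_j=\infty$ if $k_j=\infty$. Let $j_0$ be the largest $j$ with $y_j\le\beta$. The set $\cJ=\{j>j_0:\kappa_j\le n\}$ is finite by \eqref{eq:kraft}.

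For a dataset $x$, let $\av(x)$ be its mean. Let $a_1(x)\ge a_2(x)\ge\cdots$ be the norms of its records, with $a_i(x)=0$ for $i>n$. Let $x^{-r}$ be $x$ with its $r$ records of largest norm replaced by $0$, ties being broken by index. Let $\phi_\lambda$ be the projection onto the ball of radius $\lambda$ about $0$, applied to each record. The empirical counterparts of $B$, $\Gamma$ and $H$ are
\begin{gather*}
b_x(k)=\frac1n\sum_{i\le k}a_i(x),\qquad
\bar\Gamma(k)=\sup\{y_j:j\in\cJ,\ \kappa_j\le k\},\\
\bar H(x)=\beta\vee\sup\{y_j:b_x(\kappa_j)>y_j\}.
\end{gather*}
Finally, we measure the disagreement between a point $\theta$ and the trimmed means of $x$. For integers $0\le i\le k\le n/2$, put
\begin{gather*}
R_{k,i}(x)=C_1\big(\bar\Gamma(2k)\vee\bar H(x^{-(2k-i)})\big)+\frac{2i}{n}\,a_{2k-i+1}(x),\\
s_x(\theta)=\sup\{i+1:\ 0\le i\le k\le n/2,\ \|\theta-\av(x^{-2k})\|>R_{k,i}(x)\}.
\end{gather*}

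\begin{definition}\label{def:est}
The \emph{scheduled winsorized mean} $W_\bk$ is computed as follows.
\begin{enumerate}
\item Compute a private coordinatewise median $\hat c$ by Lemma~\ref{lem:center}, and set $x_i=X_i'-\hat c$.
\item Apply the search of Lemma~\ref{lem:scale} to the counts
\[
Q_j(x)=\min\{r\ge0:b_{x^{-r}}(\kappa_{j-1})\le y_{j-1}\}
\]
to obtain a scale $\hat\jmath\ge j_0$. Set $\tau=n\gamma y_{\hat\jmath}/d^{1/p}$ and $w=\phi_\tau(x)$.
\item Let $t=\min_{0\le k\le n}\{b_{w^{-k}}(n)+2\bar\Gamma(k)\}$. Let $\lambda\in[0,\tau]$ be the least radius such that $n^{-1}\sum_i(\|x_i\|\wedge\lambda)=t$. Draw
\[
\theta=\frac1n\sum_{i=1}^n\phi_\lambda(x_i)+\frac{4\tau}{n\gamma_0}Z.
\]
\item With probability $\exp(-(6\gamma_0s_x(\theta))^p)$, release $\hat c+\theta$. Otherwise return to Step 2.
\end{enumerate}
\end{definition}

The radius $\tau$ sets the noise level. The smaller radius $\lambda$ limits how much any group of records can contribute in total; it exists because $0\le t\le b_w(n)$. Step 4 thins the tails of the noise. We need two conditions, in which $C_0$ is a sufficiently large universal constant.

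\begin{condition}\label{cond:n}
It holds that $\beta\le u-\ell$ and $n\ge C_0\big(d\log(2d(u-\ell)/\beta)\big)^{1/p}/\gamma$.
\end{condition}

\begin{condition}\label{cond:range}
It holds that $\delta\le1/20$ and $m\vee L\le n/C_0$, where
\[
m=m(\delta,\eta)=\eta n+L^{1/p}/\gamma.
\]
\end{condition}

Condition~\ref{cond:n} is the only place where the input bounds enter. Condition~\ref{cond:range} asks that $\eta$ be below a constant and that $\delta$ not be exponentially small.

\begin{theorem}\label{thm:upper}
Let $\bk$ be a schedule and suppose that Condition~\ref{cond:n} holds. Then $W_\bk$ is $\gamma$-private. For every tail bound $q$ and all $\delta,\eta$ satisfying Condition~\ref{cond:range},
\[
\cR(W_\bk;q,\delta,\eta)\lesssim N_q(\delta)+\Gamma_\bk(m\vee L)+H_\bk(q)+\beta.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $\gamma$-private estimator $M$ there is a schedule $\bk$ such that, for every tail bound $q$, all $e^{-n}\le\delta\le1/20$ and all $\eta\in[0,1]$,
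\[
\cR(M;q,\delta,\eta)\gtrsim N_q(\delta)+\Gamma_\bk(m)+H_\bk(q).
\]
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. For Theorem~\ref{thm:upper}, we show that Steps 2 and 3 succeed with constant probability on every dataset, for all contamination levels at once. Lemma~\ref{lem:reject} then supplies all confidence levels. For Theorem~\ref{thm:lower}, we read the schedule off the behavior of $M$ near a constant dataset. Under PDP we always have $L\le m$. Under zCDP this holds when $L\le(1/\rho)\vee\eta n$. Combining the theorems gives our main result.

\begin{corollary}[Complete class]\label{cor:complete}
Suppose that Condition~\ref{cond:n} holds. For every $\varepsilon$-PDP estimator $M$ with $\varepsilon\le1$, there is an $\varepsilon$-PDP scheduled winsorized mean $W$ such that
\[
\cR(W;q,\delta,\eta)\lesssim\cR(M;q,\delta,\eta)+\beta
\]
for every tail bound $q$ and all $\delta,\eta$ satisfying Condition~\ref{cond:range}. The same is true for $\rho$-zCDP with $\rho\le1$ when $L\le(1/\rho)\vee\eta n$. For the remaining $\delta,\eta$ it holds with $L/n$ in place of $\eta$ on the right.
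\end{corollary}

\begin{remark}[On the resolution]
Condition~\ref{cond:n} allows $\beta=2d(u-\ell)\exp(-(\gamma n/C_0)^p/d)$, provided this is at most $u-\ell$. An exponentially small term of this kind is unavoidable. Applying Proposition~\ref{prop:dp}(d) to point masses on a grid shows that every $\gamma$-private estimator has risk at least $(u-\ell)\exp(-2(\gamma n)^p/d)/12$.
\end{remark}

\begin{remark}[On computation]
Steps 2--4 are run at most twice on average. In real arithmetic, the expected running time is polynomial in $n$, $d$, $|\cJ|$ and $\log((u-\ell)/\beta)$. The constants are large and have not been optimized, so we make no claim about performance in small samples.
\end{remark}

\begin{remark}[Multivariate case]
For $d>1$, our tail bounds concern the norm. They cover a bound on the trace of the covariance matrix. They do not capture directional assumptions, such as a bound on its largest eigenvalue, and Corollary~\ref{cor:complete} says nothing about those models.
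\end{remark}

\section{Which tuning parameters are needed}\label{sec:tuning}
The theorems reduce questions about adaptation to the choice of a schedule. Our first example shows that, once the tail model is known, neither $\delta$ nor $\eta$ has to be supplied. Under zCDP it needs no restriction beyond Conditions~\ref{cond:n} and~\ref{cond:range}.

\begin{corollary}\label{cor:known}
Suppose that Condition~\ref{cond:n} holds, and let $\cQ$ be any set of tail bounds with $0<\sup_{q\in\cQ}\int q<\infty$. There is one schedule $\bk$ such that, for all $\delta,\eta$ satisfying Condition~\ref{cond:range},
\[
\sup_{q\in\cQ}\cR(W_\bk;q,\delta,\eta)\lesssim\sup_{q\in\cQ}\big\{N_q(\delta)+B_q(m+d^{1/p}/\gamma)\big\}+\beta.
\]
Apart from $\beta$, no $\gamma$-private estimator improves on this by more than a constant factor, even if it is given $\delta$ and $\eta$.
\end{corollary}

For instance, suppose that $\mu\in[\ell,u]^d$ and $\E\|X-\mu\|^2\le\sigma^2$. Then one estimator has error of order
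\begin{equation}\label{eq:var}
\sigma\sqrt{\eta+\frac Ln+\frac{(d+L)^{1/p}}{\gamma n}}+\beta
\end{equation}
at all of these $\delta$ and $\eta$. Matters change when the scale is unknown. Fix $\nu\ge2$ and let $\cQ_\sigma=\{q:\int q^\nu\le\sigma^\nu\}$. Suppose we know only that $0<\sigma_0\le\sigma\le\sigma_1$, and put $J=1+\lfloor\log_2(\sigma_1/\sigma_0)\rfloor$.

\begin{corollary}\label{cor:unknown}
Suppose that Condition~\ref{cond:n} holds, and let $\delta,\eta$ range over the values allowed by Condition~\ref{cond:range}. There is a universal constant $C$ for which the following hold.
\begin{enumerate}
\item[(a)] If $(d+\log(J+2))^{1/p}/\gamma\le K\le n$, then some schedule satisfies
\[
\cR(W_\bk;q,\delta,\eta)\lesssim\sigma\sqrt{L/n}+\sigma(K/n)^{1-1/\nu}+\beta
\]
for all $\sigma\in[\sigma_0,\sigma_1]$, all $q\in\cQ_\sigma$, and all $\delta,\eta$ with $m\vee L<K$.
\item[(b)] Let $0<K\le n/C$. Suppose that $M$ is $\gamma$-private and that $\cR(M;q,1/20,0)\le\sigma(K/n)^{1-1/\nu}$ for all such $\sigma$ and $q$. Then $K\gtrsim(d+\log J)^{1/p}/\gamma$. Moreover, whenever $m\ge CK$, the risk of $M$ over point masses satisfies
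\[
\cR(M;0,\delta,\eta)\gtrsim\sigma_1(K/n)^{1-1/\nu}.
\]
\end{enumerate}
\end{corollary}

An estimator that adapts to the scale must therefore commit to a level $K$. Once $m$ exceeds a multiple of $K$, its error is governed by the upper bound $\sigma_1$, even when the true scale is zero. This explains why the estimator of \citet{Ramsay2025} asks for $\eta$ and $\delta$. With more than two moments there is some room, since $K=n^{(\nu-2)/(2\nu-2)}$ costs only $\sigma/\sqrt n$.

\section{Subsample-and-aggregate}\label{sec:ssa}
Split $nk$ independent, identically distributed observations into $n$ fixed blocks of size $k$. Let $T$ be any $\re^d$-valued statistic that estimates a parameter $\vartheta$, and let $T_1$ be its value on an uncorrupted block. Let $\tilde T$ be $W_\bk$ applied to the $n$ block estimates.

\begin{corollary}\label{cor:ssa}
Suppose that at most $h$ observations are corrupted, that the law of $T_1$ lies in $\cP(q)$, and that Conditions~\ref{cond:n} and~\ref{cond:range} hold with $\eta=h/n$. Then $\tilde T$ is $\gamma$-private and, with probability at least $1-\delta$,
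\[
\|\tilde T-\vartheta\|\lesssim\|\E T_1-\vartheta\|+N_q(\delta)+\Gamma_\bk(m\vee L)+H_\bk(q)+\beta.
\]
\end{corollary}

The bias here is that of $T$ on clean data. As long as the corrupted observations number at most a small fraction of the blocks, $T$ need not be robust. For example, if $\E T_1\in[\ell,u]^d$ and $\E\|T_1-\E T_1\|^2\le\sigma^2/k$ with $\sigma$ known, then \eqref{eq:var} bounds the terms after the bias by a multiple of
\[
\sigma\sqrt{\frac{h+L+(d+L)^{1/p}/\gamma}{nk}}+\beta.
\]
The aggregator achieves this without being told $h$ or $\delta$.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We choose $c_0$ first, then $\Lambda$, then $C_0$. We use two elementary facts. If $x$ and $z$ are within distance $h$, then
\begin{equation}\label{eq:interlace}
a_{i+h}(x)\le a_i(z)\quad\text{for all }i\ge1.
\end{equation}
Also, for every dataset $z$ and integer $k\ge0$,
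\begin{equation}\label{eq:bGH}
b_z(k)\le2\big(\bar\Gamma(k)\vee\bar H(z)\big).
\end{equation}
To see \eqref{eq:bGH}, suppose that $b_z(k)>0$ and take the largest $y_j<b_z(k)$, so that $b_z(k)\le2y_j$. If $y_j>\bar H(z)$, then $j>j_0$ and $b_z(\kappa_j)\le y_j<b_z(k)$. Hence $\kappa_j<k\wedge n$, and so $y_j\le\bar\Gamma(k)$.

\begin{lemma}\label{lem:base}
For a fixed center, one pass through Steps 2 and 3 is $6\gamma_0$-private. For every dataset $x$, with probability at least $1/2$, its output satisfies
\[
\|\theta-\av(z)\|\le C_1\big(\bar\Gamma(h)\vee\bar H(z)\big)
\]
simultaneously for all $h\in\{0,\dots,n\}$ and all $z$ within distance $h$ of $x$.
\end{lemma}

\begin{proof}
\emph{Privacy.} By \eqref{eq:interlace}, each $Q_j$ has sensitivity one. Step 2 is therefore $5\gamma_0$-private by Lemma~\ref{lem:scale}. Now fix $\tau$. Then $t$ has sensitivity at most $\tau/n$. Let adjacent datasets have values $t,t'$ and radii $\lambda\le\lambda'$. Summing over their common records,
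\[
\sum_i\|\phi_{\lambda'}(x_i)-\phi_\lambda(x_i)\|=\sum_i\big(\|x_i\|\wedge\lambda'-\|x_i\|\wedge\lambda\big)\le n|t-t'|+\tau\le2\tau.
\]
The remaining record contributes at most $2\tau$. So $\av(\phi_\lambda(x))$ has sensitivity at most $4\tau/n$, and Step 3 is $\gamma_0$-private.

\emph{The good event.} By Lemma~\ref{lem:scale} and Markov's inequality, with probability at least $1-1/5-1/4$ all of the following hold:
\begin{enumerate}
\item[(A)] $\hat\jmath=j_0$, or $Q_j>\kappa_j$ for some $j\in\cJ$ with $j\ge\hat\jmath$;
\item[(B)] $Q_j\le4\kappa_j$ for all $j>\hat\jmath$;
\item[(C)] the noise in Step 3 has norm at most $16y_{\hat\jmath}/c_0$.
\end{enumerate}
For $j\notin\cJ$, statement (B) holds because $Q_j\le n<\kappa_j$. The rest of the argument is deterministic. Fix $h$ and $z$, and put $\Omega=\bar\Gamma(h)\vee\bar H(z)$. By \eqref{eq:bGH}, $b_z(h)\le2\Omega$.

\emph{The scale is not too large.} We claim that $y_{\hat\jmath}\le2\Omega$. If $\hat\jmath=j_0$, then $y_{\hat\jmath}\le\beta\le\Omega$. Otherwise take $j$ as in (A). If $\kappa_j\le h$, then $y_j\le\bar\Gamma(h)$. If not, then $Q_j>h$, so \eqref{eq:interlace} gives $b_z(\kappa_{j-1})\ge b_{x^{-h}}(\kappa_{j-1})>y_{j-1}$. In that case $y_j\le2\bar H(z)$.

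\emph{The scale is not too small.} Let $v=\phi_\tau(z)$. We claim that $\|\av(v)-\av(z)\|\le34\Omega$. Put $r_j=4\kappa_j+h$. For $j>\hat\jmath$, (B) and \eqref{eq:interlace} give
\begin{equation}\label{eq:window}
b_z(r_j+\kappa_{j-1})-b_z(r_j)\le y_{j-1}.
\end{equation}
The increments of $b_z$ are nonincreasing and $r_{j-1}\le r_j+4\kappa_{j-1}$. It follows that
\[
b_z(r_{j-1})\le b_z(r_j)+4y_{j-1}.
\]
Both inequalities remain valid when some of the ranks are infinite. Let $j_1$ be the least $j$ with $y_j>2\Omega$. Then $j_1>\hat\jmath$ and $b_z(\kappa_{j_1})\le y_{j_1}\le4\Omega$. Summing a geometric series from $j_1$ downward, we obtain
\[
b_z(r_{\hat\jmath+1}+\kappa_{\hat\jmath})\le b_z(r_{j_1})+4y_{j_1}\le b_z(h)+8y_{j_1}\le34\Omega.
\]
By \eqref{eq:window} with $j=\hat\jmath+1$, every record of $z$ ranked after $r_{\hat\jmath+1}+\kappa_{\hat\jmath}$ has norm at most $ny_{\hat\jmath}/\kappa_{\hat\jmath}\le\tau$. These records are unchanged by $\phi_\tau$, and the claim follows.

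\emph{The second radius.} The datasets $w$ and $v$ are within distance $h$. Taking $k=h$ in the definition of $t$ gives $t\le b_v(n)+2\Omega$. For every $k$, \eqref{eq:interlace} and \eqref{eq:bGH} give
\[
b_{w^{-k}}(n)+2\bar\Gamma(k)\ge b_v(n)-b_z(h)-b_z(k)+2\bar\Gamma(k)\ge b_v(n)-4\Omega.
\]
Thus $|t-b_v(n)|\le4\Omega$. Let $I$ be the set of indices at which $x$ and $z$ differ, and put
\[
S_+=\frac1n\sum_{i\in I}\|x_i\|\wedge\lambda,\qquad
S_-=\frac1n\sum_{i\in I}\|v_i\|+\frac1n\sum_{i\notin I}(\|v_i\|-\lambda)_+.
\]
Then $S_+-S_-=t-b_v(n)$ and $\|\av(\phi_\lambda(x))-\av(v)\|\le S_++S_-$. If at least $h$ records of $v$ have norm above $\lambda$, then $S_+\le h\lambda/n\le b_z(h)$. Otherwise $S_-\le2b_z(h)$. In either case,
\[
S_++S_-=2(S_+\wedge S_-)+|S_+-S_-|\le12\Omega.
\]
Adding the bounds $34\Omega$, $12\Omega$ and $32\Omega/c_0$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:score}
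The score $s_x(\theta)$ has sensitivity one, and it vanishes on the event of Lemma~\ref{lem:base}. Suppose that $z$ is within distance $h$ of $x$, that $k$ is an integer with $1\vee2h\le k\le n/2$, and that $s_x(\theta)\le k$. Then $\|\theta-\av(z)\|\lesssim\bar\Gamma(2k)\vee\bar H(z)$.
\end{lemma}

\begin{proof}
Let $x,x'$ be adjacent and let $1\le i\le k$. The records retained in $x^{-2k}$ and in $(x')^{-2k}$ agree except for at most one in each. By \eqref{eq:interlace}, the exceptional records have norm at most $a_{2k}(x)$. Using \eqref{eq:interlace} again, and the fact that $\bar H$ is monotone in the ordered norms,
\[
R_{k,i}(x)-R_{k,i-1}(x')\ge\frac2n\,a_{2k-i+1}(x)\ge\|\av(x^{-2k})-\av((x')^{-2k})\|.
\]
So if $(k,i)$ satisfies the inequality defining $s_x(\theta)$, then $(k,i-1)$ satisfies the one defining $s_{x'}(\theta)$. This proves the sensitivity bound.

Lemma~\ref{lem:base} with $z=x^{-2k}$ and $h=2k$ gives $\|\theta-\av(x^{-2k})\|\le R_{k,0}(x)\le R_{k,i}(x)$. Hence the score vanishes on that event.

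For the last claim, $s_x(\theta)\le k$ implies $\|\theta-\av(x^{-2k})\|\le R_{k,k}(x)$. By \eqref{eq:interlace}, we have $\bar H(x^{-k})\le\bar H(z)$ and $a_{k+1}(x)\le a_{\lceil k/2\rceil}(z)\le2nb_z(k)/k$. Moreover,
\[
\|\av(x^{-2k})-\av(z)\|\le b_z(2k+h)+\frac hn\,a_{k+1}(x)\le4b_z(k).
\]
The claim now follows from \eqref{eq:bGH}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:base} and~\ref{lem:score}, Lemma~\ref{lem:reject} applies to Steps 2--4 with $a=6\gamma_0$, for every value of $\hat c$. Together with Lemma~\ref{lem:center}, this shows that $W_\bk$ is $C\gamma_0$-private, where $C$ does not depend on $c_0$, $\Lambda$ or $C_0$. Choose $c_0$ small enough that $Cc_0\le1$ and that $a\le1$ in every use of Lemma~\ref{lem:reject}.

Let $F\in\cP(q)$ have center $c$. On an enlarged probability space there are uniform variables $U_i$ such that the pairs $(X_i,U_i)$ are independent and identically distributed and $\|X_i-c\|\le q(U_i)$. Put $Y_i=X_i$ if $U_i>L/n$, and $Y_i=c$ otherwise. We use four events, each of which fails with probability at most $\delta/4$.

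First, Bernstein's inequality in Hilbert space \citep{Pinelis1994} states that independent centered vectors $\xi_i$ with $\|\xi_i\|\le D$ and $\E\|\xi_i\|^2\le V$ satisfy
\[
\Pr(\|\av(\xi)\|\ge t)\le2\exp\big(-nt^2/(2V+2Dt/3)\big).
\]
Apply it to $Y_i-\E Y_i$, with $D=2q(L/n)\le2nB_q(L)/L$ and $V=\int_{L/n}^1q^2$. Since $\|\E Y_1-\mu\|\le B_q(L)$, we obtain
\begin{equation}\label{eq:sampling}
\|\av(Y)-\mu\|\lesssim N_q(\delta).
\end{equation}

Second, a binomial variable with mean $nv$ is at least $8nv$ with probability at most $e^{-8nv}$. A union bound over $v=2^iL/n$, $i\ge0$, gives
\begin{equation}\label{eq:counts}
\#\{i:U_i\le v\}<16nv\quad\text{for all }v\in[L/n,1].
\end{equation}
On this event $Y$ is within distance $h=\lfloor\eta n+16L\rfloor$ of $X'$. Also $a_i(Y-c)\le q(i/(16n))$ for $i\le n$, so $b_{Y-c}(k)\le16B_q(k)$ for all $k$.

Third, \eqref{eq:counts} and Condition~\ref{cond:range} show that at least $7n/8$ points of $X'$ lie within $r=q(1/256)$ of $c$. Lemma~\ref{lem:center} gives $\|\hat c-c\|\le3r+\beta$. Since $r(k\wedge n)/n\le256B_q(k)$, the dataset $z=Y-\hat c$ satisfies
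\[
b_z(k)\le800B_q(k)+\beta\quad\text{for all }k.
\]
Suppose that $y_j>2\beta$ and $b_z(\kappa_j)>y_j$. By concavity and $\kappa_j\le2\Lambda k_j$, we get $B_q(k_j)>y_j/(3200\Lambda)$. This is at least $2^j$ once $\Lambda\ge3200$. Therefore
\begin{equation}\label{eq:H}
\bar H(z)\le2\beta+\Lambda^2H_\bk(q).
\end{equation}

Fourth, let $k=\lceil2h+L^{1/p}/\gamma_0\rceil$. Lemma~\ref{lem:reject} gives $s_x(\theta)\le k$ for the accepted draw. We have $k\le(35+1/c_0)(m\vee L)$, which is at most $n/2$ for large $C_0$. If $\Lambda\ge2(35+1/c_0)$, then $\kappa_j\le2k$ implies $k_j\le m\vee L$. Hence $\bar\Gamma(2k)\le\Lambda^2\Gamma_\bk(m\vee L)$.

Since $\hat c+\theta-\av(Y)=\theta-\av(z)$, the theorem follows from Lemma~\ref{lem:score}, \eqref{eq:sampling} and \eqref{eq:H}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
\emph{The schedule.} Fix $c\in[\ell,u]^d$, and let $x^0$ be the dataset whose records all equal $c$. Let $\mathcal V$ be a maximal subset of $\{v:1\le\|v\|\le2\}$ with pairwise distances greater than $1/2$. Comparing volumes gives $|\mathcal V|\ge2^d$. For $j\in\mathbb Z$ and $v\in\mathcal V$, let $E_{j,v}$ be the closed ball of radius $2^j$ about $c+2^{j+2}v$.

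Let $h_j$ be the least integer with the following property: for every $v\in\mathcal V$, some dataset $x$ within distance $h_j$ of $x^0$ has $\Pr(M(x)\in E_{j,v})\ge1/2$. Put $h_j=\infty$ if there is no such integer. By Proposition~\ref{prop:dp}(d),
\begin{equation}\label{eq:mass}
\Pr(M(x^0)\in E_{j,v})\ge e_j/4,\qquad\text{where }e_j=\exp(-2(\gamma h_j)^p).
\end{equation}
For fixed $j$ the balls are disjoint, and their points are at distance between $3\cdot2^j$ and $9\cdot2^j$ from $c$. Each point of $\re^d$ thus lies in at most two balls, so $\sum_je_j\le8\cdot2^{-d}$. Define
\[
k_{j+11}=8(h_j+1/\gamma).
\]
Then $\sum_j\exp(-(\gamma k_j)^p)\le e^{-8}\sum_je_j^2\le64e^{-8}4^{-d}\le e^{-d}$. So $\bk$ is a schedule, and it does not depend on $q$, $\delta$ or $\eta$.

Now fix $q,\delta,\eta$. Let $r=\cR(M;q,\delta,\eta)$, which we may assume finite, and take any $j$ with $2^j>r$.

\emph{Gross error.} The point mass at $c$ belongs to $\cP(q)$. If $h_j\le\eta n$, an adversary could turn $x^0$ into a dataset on which the error exceeds $2^j$ with probability at least $1/2$. Hence $h_j>\eta n$. Likewise, \eqref{eq:mass} gives $e_j/4\le\delta$. As $L\ge2\log4$, this means that $h_j\ge L^{1/p}/(4\gamma)$. Therefore
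\begin{equation}\label{eq:kj}
m<k_{j+11}\le40h_j.
\end{equation}

\emph{Hidden mass.} Suppose that $B_q(h_j/4)\ge2^{j+3}$. For each $v\in\mathcal V$, we can choose $\alpha\in[0,1]$ so that
\[
X=c+\alpha\,q(U)\,\mathbf 1\{U\le h_j/(4n)\}\,v/\|v\|
\]
has mean $c+2^{j+2}v$. Its law is in $\cP(q)$. On an uncorrupted sample, $M$ therefore falls in $E_{j,v}$ with probability at least $19/20$. By Markov's inequality, the sample is at distance less than $h_j$ from $x^0$ with probability at least $3/4$. So some dataset $x$ at distance less than $h_j$ has $\Pr(M(x)\in E_{j,v})\ge1/2$. As $v$ was arbitrary, this contradicts the definition of $h_j$, including when $h_j=\infty$.

Thus $B_q(h_j/4)<2^{j+3}$. By \eqref{eq:kj} and concavity, $B_q(k_{j+11})\le160\cdot2^{j+3}\le2^{j+11}$. This inequality and \eqref{eq:kj} hold whenever $2^j>r$, so
\[
\Gamma_\bk(m)\vee H_\bk(q)\le2^{11}r.
\]

\emph{Sampling error.} Let $V=\int_{L/n}^1q^2$ and $S=(LV/n)^{1/2}$. Define $\psi(v)=1/4$ for $v\le L/n$. For $v>L/n$, put $\psi(v)=1\wedge\frac14q(v)(L/(nV))^{1/2}$, or $\psi(v)=0$ if $V=0$. Then $\int\psi^2\le L/(8n)$.

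Fix a unit vector $e$. Let $F_\pm$ be the law of $c+\chi q(U)e$, where $\chi\in\{-1,1\}$ has conditional mean $\pm\psi(U)$ given $U$. Both laws lie in $\cP(q)$, and their means are $c\pm e\int\psi q$. Their Hellinger affinity is at least $\int(1-\psi^2)^{1/2}\ge1-L/(8n)$. By Le Cam's inequality, the two error probabilities of any test between them sum to at least
\[
\tfrac12\big(1-L/(8n)\big)^{2n}\ge\tfrac12\sqrt\delta>2\delta.
\]
Hence $r\ge\int\psi q$. If the truncation of $\psi$ at $1$ is never active, this integral equals $N_q(\delta)/4$. Otherwise $B_q(L)\ge(L/n)q(L/n)\ge4S$, and $r\ge B_q(L)/4\ge N_q(\delta)/5$.
\end{proof}

\section{The private subroutines}\label{app:sub}
In this appendix, constants denoted by $C$ do not depend on $c_0$, $\Lambda$ or $C_0$.

\begin{proof}[Proof of Lemma~\ref{lem:reject}]
Let $P$ be the law of $A(x)$. Put $g=\exp(-(as_x)^p)$ and $\zeta=\int g\,dP\in[1/2,1]$. The output has law $G=gP/\zeta$, which gives the tail bound. Use primes for an adjacent dataset. If $p=1$, each of $P$ and $g$ changes by a factor of at most $e^a$, so $G\le e^{4a}G'$.

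Let $p=2$, and put $\xi_0=\log(dP/dP')$ and $\xi=\log(dG/dG')$. We have $|g-g'|\le a$. By Pinsker's inequality, $P$ and $P'$ are within $a$ in total variation. Hence $|\log(\zeta/\zeta')|\le4a$, and
\[
|\xi|\le|\xi_0|+a^2(2s_x+1)+4a\le|\xi_0|+a(2as_x+5).
\]
The zCDP bounds in the two directions give $\E_Pe^{t|\xi_0|/a}\le2e^{t^2+t}$ for $t\ge0$. Also $G\le2P$ and $G(as_x\ge t)\le2e^{-t^2}$. So $\xi$ has subgaussian norm at most $Ca$ under $G$, and by symmetry under $G'$. Since $\E_{G'}\xi\le0$ and $|e^\xi-1|\le|\xi|(1+e^\xi)$,
\[
\E_G\xi\le\int\xi\,(dG-dG')\le\E_G\xi^2+\E_{G'}\xi^2\le Ca^2.
\]
The subgaussian bound on the moment generating function now gives
\[
D_\alpha(G\|G')=\E_G\xi+\frac1{\alpha-1}\log\E_Ge^{(\alpha-1)(\xi-\E_G\xi)}\le Ca^2\alpha.\qedhere
\]
\end{proof}

The next lemma is a form of noisy binary search \citep{Karp2007}, which has been used for concentrated privacy by, for example, \citet{Steinke2025}. We include a proof for completeness.

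\begin{lemma}\label{lem:search}
Let $f(1)\ge\dots\ge f(J)$ be statistics of sensitivity one, and put $f(J+1)=-\infty$. Define the loss of an index $i$ to be $(-f(i))\vee f(i+1)$. For $a>0$, there is a $2a$-private algorithm that returns an index. Whenever $f(1)\ge0$, that index has loss at most $C(\log2J)^{1/p}/a$ with probability at least $9/10$.
\end{lemma}

\begin{proof}
The last index $i^*$ with $f(i^*)\ge0$ has loss at most $0$. For $p=1$, use the exponential mechanism.

For $p=2$, give each index weight one, and repeat the following $D=\lceil9\log2J\rceil$ times, or until no weight remains. Choose a weighted median $i$ and observe $f(i)$ plus Gaussian noise of variance $D/a^2$. Set the weight of $i$ to zero. Halve the weights to its left if the observation is nonnegative, and those to its right otherwise. These rounds are $a$-private in total, and each multiplies the total weight by at most $3/4$.

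Put $E=3\sqrt D/a$. By Markov's inequality, with probability at least $19/20$, at most $D/4$ of the noise variables exceed $E$ in absolute value. Suppose that this happens and that no queried index has loss at most $E$. Then $i^*$ is never queried, and every queried $i$ has $|f(i)|>E$. The weight of $i^*$ is thus halved at most $D/4$ times. This gives $2^{-D/4}\le J(3/4)^D$, which is false for our $D$. So some queried index has loss at most $E$. Finish by applying the exponential mechanism to the queried indices.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $Q_j$, $j\in\cJ$, have sensitivity one, and let $\Lambda$ be large enough in terms of $c_0$. There is a $5\gamma_0$-private algorithm returning $\hat\jmath\in\cJ\cup\{j_0\}$ such that, on every dataset, both of the following hold with probability at least $4/5$:
\begin{enumerate}
\item[(A)] $\hat\jmath=j_0$, or $Q_j>\kappa_j$ for some $j\in\cJ$ with $j\ge\hat\jmath$;
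\item[(B)] $Q_j\le4\kappa_j$ for all $j\in\cJ$ with $j>\hat\jmath$.
\end{enumerate}
\end{lemma}

\begin{proof}
Partition $\cJ$ into groups $\cJ_\kappa=\{j\in\cJ:\kappa_j=\kappa\}$. By \eqref{eq:kraft}, each nonempty group has
\begin{equation}\label{eq:group}
\kappa\ge\Lambda/\gamma,\qquad(\log2|\cJ_\kappa|)^{1/p}\le\gamma\kappa/\Lambda.
\end{equation}
Draw independent Laplace variables of scale $1/\gamma_0$: a common one $V_0$, and one $V_\kappa$ for each group. Say that $j$ \emph{passes} if $Q_j>3\kappa_j+V_0+V_{\kappa_j}$. If no index passes, return $j_0$. Otherwise let $j^*$ be the largest passing index, and retain only its group $\kappa=\kappa_{j^*}$.

This stage is $3\gamma_0$-PDP. To see this, move to an adjacent dataset and replace $(V_0,V_\kappa)$ by $(V_0+1,V_\kappa-2)$. Then $j^*$ still passes, and no index in another group starts to pass. The retained group is unchanged, and the noise density changes by a factor of at most $e^{3\gamma_0}$. If no index passes, shift $V_0$ alone.

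Next apply Lemma~\ref{lem:search} on the ordered set $\cJ_\kappa$, with $a=\gamma_0$ and
\[
f(i)=\max\{Q_j:j\in\cJ_\kappa,\ j\ge i\}-3\kappa/2.
\]
Return the result as $\hat\jmath$.

The values of $\kappa$ are distinct powers of two. By \eqref{eq:group}, for large $\Lambda$ we have $|V_0|\vee|V_\kappa|\le\kappa/2$ for all groups with probability at least $9/10$. Every passing index then has $Q_j>2\kappa_j$, and every other index has $Q_j\le4\kappa_j$. This settles the case in which nothing passes. In the other case $f(j^*)>\kappa/2$. By \eqref{eq:group}, for large $\Lambda$ the search has loss less than $\kappa/2$ with probability at least $9/10$. Then $f(\hat\jmath)>-\kappa/2$, which is (A). Also $f<\kappa/2$ after $\hat\jmath$, so $\hat\jmath\ge j^*$, which gives (B).
\end{proof}

\begin{lemma}\label{lem:center}
Under Condition~\ref{cond:n}, there is a $C\gamma_0$-private estimator $\hat c$ with the following property. If at least $7n/8$ records lie within $r$ of a point $c\in[\ell,u]^d$, then $\|\hat c-c\|\le3r+\beta$ with probability at least $1-2\exp(-(\gamma_0n/8)^p)$.
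\end{lemma}

\begin{proof}
Project the records onto $[\ell,u]^d$, which does not increase their distance from $c$. Take a grid $\ell=g_1<\dots<g_J=u$ of spacing at most $\beta/\sqrt d$, with $J\le3d(u-\ell)/\beta$. In each coordinate, let $f(i)$ be the number of records that are at least $g_i$, minus $n/2$.

Apply Lemma~\ref{lem:search} with $a=\gamma_0/d^{1/p}$, and let $E$ be its bound on the loss. Then apply Lemma~\ref{lem:reject} with the score $(\text{loss}-E)_+$. With probability at least $1-1/(2d)$, the resulting loss is at most $E+(\log4d)^{1/p}/a$. This is at most $n/8$ by Condition~\ref{cond:n}.

The $d$ coordinates together are $C\gamma_0$-private. On every dataset, their largest loss is at most $n/8$ with probability at least $1/2$. Apply Lemma~\ref{lem:reject} once more, with the score $(\text{largest loss}-n/8)_+$, and let $\hat c$ be the vector of selected grid points. With the stated probability, every loss is at most $n/4$.

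In each coordinate $l$, at least $n/4$ records are then at least $\hat c_l$, and at least $n/4$ are at most $\hat c_l+\beta/\sqrt d$. Among the records within $r$ of $c$, at least $n/8$ therefore differ from $c$ in coordinate $l$ by at least $(|\hat c_l-c_l|-\beta/\sqrt d)_+$. Summing over $l$ gives
\[
\sum_l\big(|\hat c_l-c_l|-\beta/\sqrt d\big)_+^2\le8r^2,
\]
and the bound follows.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:known}--\ref{cor:ssa}}
\begin{proof}[Proof of Corollary~\ref{cor:known}]
Let $B^*=\sup_{q\in\cQ}B_q$ and $m_0=(d+1)^{1/p}/\gamma$. Note that $B^*(k)/k$ is nonincreasing. Put $k_j=\infty$ if $2^j<B^*(m_0)$, and $k_j=\sup\{k:B^*(k)\le2^j\}$ otherwise. In the second case $k_j\ge m_02^j/B^*(m_0)$. So the sum in \eqref{eq:kraft} is at most $\sum_{i\ge0}e^{-(d+1)2^i}\le e^{-d}$.

By continuity of $B_q$, we have $H_\bk(q)\le B^*(m_0)$ for $q\in\cQ$. If $k_j\le k<\infty$, then $2^j<B^*(2k)$, so $\Gamma_\bk(k)\le2B^*(k)$. Since $B_q(L)\le N_q(\delta)$, Theorem~\ref{thm:upper} gives the upper bound.

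For the lower bound, let $\bk$ be any schedule, and suppose that $H_\bk(q)<2^j<B_q(m\vee(d^{1/p}/\gamma))$. Then $B_q(k_j)\le2^j$, so $k_j<m\vee(d^{1/p}/\gamma)$. As $k_j\ge d^{1/p}/\gamma$, it follows that $k_j<m$. Hence
\[
B_q\big(m\vee(d^{1/p}/\gamma)\big)\le2\big(\Gamma_\bk(m)\vee H_\bk(q)\big),
\]
and Theorem~\ref{thm:lower} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
H\"older's inequality and its equality case give
\[
\sup_{q\in\cQ_\sigma}B_q(k)=\sigma\big((k\wedge n)/n\big)^{1-1/\nu}.
\]
Also $N_q(\delta)\le2\sigma\sqrt{L/n}$ on $\cQ_\sigma$. Write $\omega=(K/n)^{1-1/\nu}$.

(a) Put $k_j=\infty$ if $2^j<\sigma_0\omega$, and $k_j=K\big(1\vee2^j/(\sigma_1\omega)\big)$ otherwise. The sum in \eqref{eq:kraft} is at most $(J+2)\exp(-(\gamma K)^p)\le e^{-d}$. If $q\in\cQ_\sigma$ and $2^j\ge\sigma\omega$, then $B_q(k_j)\le\sigma\omega k_j/K\le2^j$. Thus $H_\bk(q)\le\sigma\omega$. Finally, $\Gamma_\bk(m\vee L)=0$, and Theorem~\ref{thm:upper} applies.

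(b) Take the schedule of $M$ from Theorem~\ref{thm:lower}. Its proof shows that $H_\bk(q)\le2^{11}\sigma\omega$ on $\cQ_\sigma$. Let $j(\sigma)$ be the least $j$ with $2^j>2^{11}\sigma\omega$. Then $B_q(k_{j(\sigma)})\le2^{12}\sigma\omega$ for all $q\in\cQ_\sigma$, so $k_{j(\sigma)}\wedge n\le2^{24}K$. With $C=2^{25}$, this gives $k_{j(\sigma)}\le CK$. The index $j(\sigma)$ takes at least $J$ values, so \eqref{eq:kraft} yields $(\gamma CK)^p\ge d+\log J$. If $m\ge CK$, then $\Gamma_\bk(m)\ge2^{j(\sigma_1)}\ge\sigma_1\omega$. Apply Theorem~\ref{thm:lower} with $q=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ssa}]
Each observation affects one block estimate, so $\tilde T$ is $\gamma$-private. The uncorrupted block estimates are independent copies of $T_1$, and at most $h$ of them are changed. Apply Theorem~\ref{thm:upper} and the triangle inequality.
\end{proof}

\section{An error in Ramsay and Spicker (2025)}\label{app:error}
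The Gaussian quantile algorithm of \citet{Ramsay2025} scans an unbounded grid $g_1<g_2<\cdots$. For the $3/4$ quantile, it returns the first $g_i$ such that
\[
F_n(g_i)+\frac{V_i}{n\sqrt{\rho_2}}>\frac34+\frac{V}{n\sqrt{\rho_1}}.
\]
Here $F_n$ is the empirical distribution function, and $V,V_1,V_2,\dots$ are independent standard Gaussians. Their Lemma~1 states that this is $(\rho_1+\rho_2)$-zCDP.

\begin{proposition}
For fixed $\rho_1,\rho_2>0$, there is no finite $\rho$ such that this algorithm is $\rho$-zCDP for all $n$.
\end{proposition}

\begin{proof}
Let $\bar\Phi$ be the standard Gaussian tail function. Put $a=\sqrt{\rho_2}$, $b=\sqrt{\rho_2/\rho_1}$ and $t=3na/4$. Let $N_1=\lfloor1/\bar\Phi(t)\rfloor$ and $N_2=\lceil1/\bar\Phi(t-a/2)\rceil$, so that $N_2/N_1\to0$ as $n\to\infty$. Let all records of $x$ exceed $g_{N_1+N_2}$, and obtain $x'$ by moving one record to $g_{N_1+1}$. Let $E$ be the event that the scan stops at an index in $(N_1,N_1+N_2]$.

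On $x$, given $V$, each of the first $N_1+N_2$ steps stops with the same probability $\pi$. Thus $\Pr_x(E\mid V)\le N_2\pi(1-\pi)^{N_1}\le N_2/N_1$.

On $x'$, suppose that $0\le bV\le a/2$. The scan survives the first $N_1$ steps with probability at least $(1-\bar\Phi(t))^{N_1}\ge1/4$. Each of the next $N_2$ steps stops with probability at least $\bar\Phi(t-a/2)\ge1/N_2$. So $\Pr_{x'}(E)$ is bounded below by a positive constant that does not depend on $n$. The R\'enyi divergence of order two is at least $\log(\Pr_{x'}(E)^2/\Pr_x(E))$, which tends to infinity.
\end{proof}

The example uses a very large number of grid points. It refutes the general statement, but does not quantify the privacy loss in their experiments. Their PDP algorithm is not affected by it.

\end{document}
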